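# The Noise Tolerance of Ensemble Methods for Multi-Class Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guermeur proposed to train several multi-class SVMs (M-SVMs) separately and to combine them with a low capacity model. We determine how much instance-dependent (Massart) label noise such an ensemble withstands on problems of margin $\gamma$. The machines share the kernel in which the margin is measured, have arbitrary convex losses symmetric in the categories, and are trained on the distribution itself. We construct one distribution, with noise rate $O(\gamma)$, which defeats all these machines at once and makes the posterior estimates of all their linear ensembles almost uninformative. An arbitrary combiner reading $N$ outputs with $b$ bits per score improves the tolerated rate by a factor of at most $O((b+\ln N)^{3/2})$. For two categories and monotone losses, these bounds also hold on large samples, uniformly over the losses. In contrast, at most two M-SVMs trained in sequence tolerate a rate of order $\gamma+\sqrt{\gamma/Q}$ on $Q$ categories. For $Q\ge3$, longer sequences cannot improve this order.

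**Keywords:** Ensemble methods, M-SVMs, Label noise, Convex losses.

## 1 Introduction

The published M-SVMs differ in their loss functions, and none dominates the others. This led Guermeur [12] to train several of them on the same data and to combine their normalized outputs linearly. He bounded the capacity of the combiner and observed a gain in protein secondary structure prediction. The method relies on different losses having different weaknesses. Whether combination can remove a weakness of the individual machines was not analysed.

The best known weakness of convex losses is their sensitivity to label noise. Long and Servedio [15] established it for boosting. Diakonikolas, Gouleakis and Tzamos [9, Theorem 3.1] showed that under Massart noise [16] of rate $\eta$, a convex surrogate can have an error of order $\min\{\eta/\gamma,1\}$ on a problem of margin $\gamma$. Both constructions build the distribution from the loss. They leave open that another loss, or a combination of losses, succeeds on that distribution. For noise of constant rate, a loss adapted to the rate does succeed [9, Theorem A.1].

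Adversarial noise is treated in [4]. For dichotomies, Massart noise is not a computational obstacle, since iterative algorithms handle every rate below $1/2$ [6, 9]. With more categories and no margin, hardness results are known [10].

We reverse the quantifiers in the result of [9]: a single distribution defeats every convex loss. Moreover, the machines all lose the same information, up to an exponentially small remainder, so that a low capacity combiner cannot recover it. We then show that the obstacle comes from training the machines separately, and compute the order of the gain obtained by training them in sequence.

Section 2 introduces the machines, the combiners and the noise model. Section 3 contains the main theorem. Section 4 treats sequential training and shows that the main theorem needs its restriction on the combiner. Section 5 concludes.

## 2 Multi-class SVMs, combiners and label noise

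The set of categories is $\mathcal Y=[\![1,Q]\!]$. We denote by $U_Q$ the probability simplex of $\mathbb R^Q$ and by $\mathbf 1_k$ its vertices. The kernel $\kappa$ satisfies $\kappa(x,x)\le1$, and $\mathbf H_\kappa$ is its RKHS. A machine computes $h=\bar h+b$, with $\bar h\in\mathbf H_\kappa^Q$, $b\in\mathbb R^Q$ and $\sum_kh_k=0$. We write $\|\bar h\|^2=\sum_k\|\bar h_k\|^2$ and $\Delta h_k=\frac12(h_k-\max_{l\ne k}h_l)$.

**Definition 1 (convex machine).** Let $\lambda>0$, and let $\ell:\mathcal Y\times\mathbb R^Q\to\mathbb R$ be convex in its second argument and invariant under relabelling of the categories. Trained on a distribution $P$, the corresponding *convex machine* returns any minimizer of
$$\mathbb E_P\,\ell(Y,h(X))+\lambda\|\bar h\|^2 .$$
The offset $b$ is either free or set to zero. Training on a sample means training on its empirical distribution.

The four M-SVMs combined in [12], namely those of [19], [7], [14] and [13], are of this form. For $Q=2$, a loss is *monotone* if $\ell(y,v)$ is nonincreasing in $v_y$ on the line $v_1+v_2=0$.

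A *parallel ensemble* consists of $N$ convex machines with the same kernel, trained on the same distribution. In a *cascade*, the loss of a machine at $(x,y)$ may also depend on the outputs of the earlier machines at $x$.

A *combiner* is a map $C:(\mathbb R^Q)^N\to U_Q$, which may be chosen with full knowledge of $P$. It defines $\bar g=C(h^{(1)},\dots,h^{(N)})$, whose risk is
$$L(\bar g)=1-\mathbb E_P\,\bar g_Y(X).$$
This is the probability of error of a category drawn from $\bar g(X)$. It is the usual risk when $C$ takes its values among the vertices of $U_Q$.

**Definition 2 (variation).** A combiner has *variation at most $V$* if the following holds for all $k\ne l$ and all $b_1,\dots,b_N\in\mathbb R^Q$. For $s\in\mathbb R^N$, let $C_s=C\big((b_j+s_j(\mathbf 1_k-\mathbf 1_l))_j\big)$. There are nondecreasing functions $\varphi_j$ such that $\sum_j(\sup\varphi_j-\inf\varphi_j)\le V$ and
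$$\forall s,s'\in\mathbb R^N,\qquad \tfrac12\|C_s-C_{s'}\|_1\le\sum_j|\varphi_j(s_j)-\varphi_j(s'_j)| .$$

Three examples will be used.

- *The decision of one machine*, with ties broken in a fixed order, has variation at most 2. It changes at most twice along a line of direction $\mathbf 1_k-\mathbf 1_l$.
- *The linear ensemble methods of [12]* have variation at most 2, whatever $N$. They compute $\sum_j\theta_jM_jg^{(j)}$, where $\theta\in U_N$, the matrices $M_j$ are column-stochastic, and $g^{(j)}$ is the softmax of $h^{(j)}$. Along the line, $g_k^{(j)}$ increases, $g_l^{(j)}$ decreases, and the other components remain proportional to one another. Since $M_j$ contracts the $\ell_1$ norm, one can take $\varphi_j=\theta_j(g_k^{(j)}-g_l^{(j)})$.
- *Any function of rounded scores* has variation at most $N2^{b+1}$, if each score is rounded monotonically to one of $2^b$ values. Take for $\varphi_j$ the rank of the rounded $k$-th score minus that of the rounded $l$-th score.

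**Definition 3 (noisy problems with margin).** For $\gamma\in(0,1]$ and $\eta\in(0,\frac12]$, a distribution belongs to $\mathcal P(\gamma,\eta)$ if there are $h^*\in\mathbf H_\kappa^Q$ with $\max_k\|h_k^*\|\le1$ and a map $y^*$ such that, almost surely,
$$\Delta h^*_{y^*(X)}(X)\ge\gamma\qquad\text{and}\qquad P(Y\ne y^*(X)\mid X)\le\eta .$$

The *tolerance* of a family of methods is the supremum of the $\eta$ for which one of them, trained on $P$, has risk at most $1/4$ for every kernel and every $P\in\mathcal P(\gamma,\eta)$. Table 1 follows from Theorems 1, 2 and 3.

| Training | Combiners | Tolerance |
|---|---|---|
| parallel, any $N$ | variation at most 2 | $\Theta(\gamma)$ |
| parallel, any $N$ | variation at most $V$, with $V\ge2$ | $\Omega(\gamma)$ and $O(\gamma\ln^{3/2}V)$ |
| cascade, any $N\ge2$, $Q\ge3$ | variation at most 2, or arbitrary | $\Theta(\gamma+\sqrt{\gamma/Q})$ |

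**Table 1.** Tolerated noise rates (all constants are absolute)

## 3 Parallel ensembles

### 3.1 One distribution for all the losses

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $Q\ge2$, $\eta\in(0,\frac12]$, $\epsilon\in(0,\frac13]$, $r\in\mathbb N^*$ and $\gamma\le c_0\,\eta\,\epsilon^{5/2}r^{-3/2}$. For the linear kernel, there is a finitely supported $P\in\mathcal P(\gamma,\eta)$, carried by two equiprobable categories, such that:*

*(a) Every parallel ensemble trained on $P$, with every combiner of variation at most $V$, satisfies*
$$L(\bar g)\ge\frac{1-\epsilon}2-14\,V\,2^{-r}.\tag{1}$$

*(b) Let $Q=2$, and draw from $P$ an i.i.d. sample whose size exceeds a fixed polynomial in $2^r$, $1/\eta$, $1/\epsilon$ and $\ln(1/\delta)$. With probability at least $1-\delta$, (1) holds simultaneously for all parallel ensembles with monotone losses trained on this sample, and all combiners of variation at most $V$.*

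No bound is assumed on the number of machines, their norms or the slopes of their losses. In (b), the losses, the values of $\lambda$ and the combiner may all be chosen after seeing the sample. Taking $\epsilon=1/4$ shows that, for large $\eta/\gamma$, a risk of $1/4$ requires a variation of at least $\exp(\Omega((\eta/\gamma)^{2/3}))$.

The next statement covers the two training criteria of [12], and the margin risk on which its capacity bound bears.

**Corollary 1.** *In both cases of Theorem 1, every linear ensemble method satisfies*
$$\mathbb E\|\mathbf 1_Y-\bar g(X)\|_2^2\ge\frac{1-\epsilon}2-\frac{54}{2^r},\qquad -\mathbb E\ln\bar g_Y(X)\ge(1-\epsilon)\ln2-\frac{54}{2^r},$$
$$\forall\gamma'>0,\qquad P\big(\Delta\bar g_Y(X)<\gamma'\big)\ge\frac{1-\epsilon}2-\frac{14}{2^r\gamma'}.$$

For comparison, the constant estimate $(\frac12,\frac12,0,\dots,0)$ has quadratic risk $1/2$ and cross-entropy $\ln 2$.

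### 3.2 Construction and proof

Set
$$n=2^r,\quad K=\lceil4r/\epsilon\rceil,\quad W=6/\epsilon,\quad \mu=\eta/4,\quad \beta=\mu/648,\quad \rho=\beta/W .$$
Let $(a,e_0,\dots,e_K)$ be an orthonormal basis of $\mathbb R^{K+2}$, and let $S$ be uniform on $\{l/n:l\in[\![-n,n]\!]\}$. Table 2 defines a finite measure $\nu$, of total mass $|\nu|$. In the rows involving $S$, the weight is shared equally among its $2n+1$ values.

| Name | Vector $z$ | Weight |
|---|---|---|
| anchor | $a$ | $K+1$ |
| site $i$, for $0\le i\le K$ | $e_i$ | $1$ |
| mislabelled site $i$ | $-e_i$ | $\eta$ |
| spring $i$, for $0\le i\le K$ | $\frac13e_i+2Sa$ | $\mu$ |
| link $i$, for $1\le i\le K$ | $\rho(e_i-e_{i-1}+Sa)$ | $W$ |

**Table 2.** The measure $\nu$

Draw $Z$ from $\nu/|\nu|$ and an independent uniform sign $\sigma$. The distribution $P$ is that of $X=\sigma Z/3$, with $Y=1$ if $\sigma=1$ and $Y=2$ otherwise. We write $c=\mathbf 1_1-\mathbf 1_2$, and call link $i$ *central* if $r<i\le K-r$.

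To classify the links, a weight vector must increase along the sites. Three effects prevent this. The noise keeps the weights of the sites below a multiple of the weight of the anchor. The springs then see all the curvature of the loss that the links see, so the sites are stiffer than the links. Finally, consecutive links pull their common site in opposite directions, so that only the two ends of the chain are displaced.

The chain is reminiscent of Nesterov's worst-case function [18]. The last step of the argument is a nonlinear form of the decay of inverses of band matrices [8].

**Lemma 1.** *The distribution $P$ belongs to $\mathcal P(\gamma,\eta)$, and the central links have probability at least $1-\epsilon$.*

*Proof.* We have $\|X\|\le1$ and $12\le K\le5r/\epsilon$. Let $w^*=a+\sum_i(9+2i)e_i$, so that $\|w^*\|^2\le11K^3$. Every vector of Table 2 other than the mislabelled sites satisfies $\langle w^*,z\rangle\ge\rho$. Hence $h^*(x)=\langle w^*,x\rangle c/\|w^*\|$ has margin at least $\rho/(20K^{3/2})$, which is at least $\gamma$ for a suitable $c_0$. Wrong labels occur only at the points $\pm e_i/3$, with probability $\eta/(1+\eta)$.

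The vectors other than the links have total weight at most $3K$. The central links therefore have probability at least $(1-\frac{2r}K)\frac W{W+3}\ge1-\epsilon$. ∎

**Lemma 2.** *Let $\psi:\mathbb R\to\mathbb R$ be nonincreasing and $\lambda\ge0$, with $\lambda>0$ or $\psi(0)\ne0$. Let $\nu'$ satisfy $|\nu'(z)-\nu(z)|\le\tau\nu(z)$ for all $z$, where $\tau=\beta/(16n|\nu|)$. If*
$$\lambda w=\sum_z\nu'(z)\,\psi(\langle w,z\rangle)\,z,\tag{2}$$
*then $|\langle w,e_i-e_{i-1}\rangle|\le\frac{27}n|\langle w,a\rangle|$ for every central link $i$.*

*Proof.* Write $p=\langle w,a\rangle$, $w_i=\langle w,e_i\rangle$ and $d_i=w_i-w_{i-1}$. With expectations taken over $S$, define
$$f(t)=\tfrac\mu3\,\mathbb E\,\psi(\tfrac t3+2Sp),\qquad F(t)=\psi(t)-\eta\psi(-t)-\lambda t+f(t),\qquad G(d)=\beta\,\mathbb E\,\psi(\rho(d+Sp)).$$
The functions $f$, $F-f$ and $G$ are nonincreasing. Replacing $\nu'$ with $\nu$ in (2) changes each coordinate by at most $E=2\tau\sum_z\nu(z)|\psi(\langle w,z\rangle)|$. The coordinate along $e_i$ gives
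$$|F(w_i)+G(d_i)-G(d_{i+1})|\le E,\tag{3}$$
where the terms $G(d_0)$ and $G(d_{K+1})$ are omitted. The coordinate along $a$ gives
$$\Big|\psi(p)-\frac{\lambda p}{K+1}+\frac{2\mu}{K+1}\sum_{i=0}^K\mathbb E\big[S\psi(\tfrac{w_i}3+2Sp)\big]+\frac\beta{K+1}\sum_{i=1}^K\mathbb E\big[S\psi(\rho(d_i+Sp))\big]\Big|\le E.\tag{4}$$
The statement is invariant under the reflection that replaces $w$ with $-w$ and $\psi(s)$ with $-\psi(-s)$.

*Step 1: the anchor bounds the sites.* Suppose that $T=\max_i|w_i|>3|p|$. By reflection, assume that $w_i=T$ for some $i$. All the arguments of $\psi$ lie in $[-T,T]$. Let $\Psi_T$ be the maximum of $|\psi|$ on this interval, so that $E\le\beta\Psi_T$. From (3) and (4) respectively,
$$\psi(T)\ge\lambda T+\eta\psi(-T)-\tfrac\mu2\Psi_T,\qquad \psi(T)\le\psi(p)\le\tfrac13\lambda T+\tfrac{5\mu}2\Psi_T .$$
By monotonicity, $\Psi_T=\psi(-T)$ or $\Psi_T=-\psi(T)$. In the first case, the two inequalities give $\frac23\lambda T+\mu\Psi_T\le0$. In the second, the first inequality gives $\lambda T+(1-\eta-\frac\mu2)\Psi_T\le0$. Both force $\lambda=\Psi_T=0$, which is excluded. Hence $\max_i|w_i|\le3|p|$.

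If $p=0$, then $w=0$ and the conclusion holds. Otherwise, reflecting and rescaling $w$, $\lambda$ and the argument of $\psi$, we may assume that $p=1$. Then $|w_i|\le3$, $|d_i|\le6$, and $s_z=\langle w,z\rangle$ lies in $[-3,3]$ for all $z$. Let $\Psi$ be the maximum of $|\psi|$ on $[-1,1]$.

*Step 2: the error term.* The inner product of (2) with $w$ gives $\sum_z\nu'(z)s_z\psi(s_z)\ge0$. Since $\psi$ is nonincreasing,
$$\sum_z\nu'(z)\,|s_z|\,|\psi(s_z)-\psi(0)|\le\psi(0)\sum_z\nu'(z)s_z\le3\Psi|\nu'| .$$
For every $s$, we have $|\psi(s)|\le\Psi+|s|\,|\psi(s)-\psi(0)|$. Thus $\sum_z\nu'(z)|\psi(s_z)|\le4\Psi|\nu'|$, and
$$E\le16\tau|\nu|\Psi=\beta\Psi/n .$$
Moreover $\Psi>0$, since otherwise $\psi(0)=0$ and (2) gives $\lambda=0$.

*Step 3: the sites are stiff.* Let $I=[\min_iw_i,\max_iw_i]$ and $\omega(t)=\psi(\frac t3-2)-\psi(\frac t3+2)$. We claim that
$$\forall t\in I,\qquad \Psi\le2(\lambda+\omega(t)).\tag{5}$$
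Since $7\rho\le1$, we have $|G|\le\beta\Psi$ on $[-6,6]$, and (3) yields $|F(w_i)|\le3\beta\Psi$ for all $i$. As $f$ and $F-f$ are both nonincreasing, $f$ varies by at most $6\beta\Psi$ on $I$. For $t\in I$, the monotonicity of $\psi$ then gives
$$\mathbb E\big|\psi(\tfrac t3+2S)-\psi(\tfrac{w_i}3+2S)\big|=\tfrac3\mu|f(t)-f(w_i)|\le18\beta\Psi/\mu .$$
Since $\mathbb ES=0$, we also have $|\mathbb E[S\psi(\frac t3+2S)]|\le\omega(t)/2$. Substituting both bounds in (4),
$$|\psi(1)|\le\lambda+\mu\,\omega(t)+38\beta\Psi .$$
The interval $[\frac t3-2,\frac t3+2]$ contains $[-1,1]$, so $\Psi\le|\psi(1)|+\omega(t)$. Inequality (5) follows, because $\mu\le1/8$ and $38\beta\le1/100$.

*Step 4: decay along the chain.* Adding $6/n$ to $t$ shifts the grid $\frac t3+2S$ by one step. The sum defining $f$ telescopes, so that $f(t)-f(t+\frac6n)\ge\frac{\mu\,\omega(t)}{3(2n+1)}$. By (5), for $t\in I$,
$$F(t)-F(t+\tfrac6n)\ge\frac{6\lambda}n+\frac{\mu\,\omega(t)}{9n}\ge\frac{\mu\Psi}{18n}.$$
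Applying this $\lfloor n|d_i|/6\rfloor$ times gives
$$|F(w_i)-F(w_{i-1})|\ge6\beta\Psi\,(|d_i|-\tfrac6n).$$
The same telescoping shows that $G$ varies by at most $\beta\Psi/n$ on any subinterval of $[-6,6]$ of length $1/n$. Hence $|G(d_i)-G(0)|\le\beta\Psi(|d_i|+\frac1n)$. For $2\le i\le K-1$, subtracting two consecutive instances of (3) gives
$$|F(w_i)-F(w_{i-1})|\le\beta\Psi\,(|d_{i-1}|+2|d_i|+|d_{i+1}|+\tfrac6n).$$
Comparing the two bounds and dividing by $\beta\Psi$, we obtain an inequality that no longer involves the loss:
$$4|d_i|\le|d_{i-1}|+|d_{i+1}|+\tfrac{42}n .$$
Let $m_l=\max\{|d_i|:l<i\le K-l\}$. Then $m_0\le6$ and $m_{l+1}\le\frac12m_l+\frac{21}{2n}$. Therefore $m_r\le6\cdot2^{-r}+21/n=27/n$. ∎

*Proof of Theorem 1 and Corollary 1.* Let $h=\bar h+b$ be one of the trained machines. We first show that
$$h(x)=b+3\langle w,x\rangle c\tag{6}$$
for some vector $w$. This is automatic when $Q=2$. In case (a), let $\Pi$ exchange the first two coordinates. The distribution $P$ is invariant under $(x,1)\leftrightarrow(-x,2)$, so $-\Pi\bar h+\Pi b$ is also a minimizer. The strict convexity of the penalty gives $\bar h=-\Pi\bar h$, which is (6).

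Fix $b$, and let $\phi_+(s)=\ell(1,b+sc)$ and $\phi_-(s)=\ell(2,b-sc)$. For some $\lambda'>0$, the vector $w$ minimizes
$$\tfrac12\sum_z\big[\nu_+(z)\phi_+(\langle w,z\rangle)+\nu_-(z)\phi_-(\langle w,z\rangle)\big]+\tfrac{\lambda'}2\|w\|^2 .$$
In case (a), $\nu_\pm=\nu$. In case (b), $\nu_\pm(z)$ is $2|\nu|$ times the empirical frequency of $(Z,\sigma)=(z,\pm1)$. Let $p_0$ be the smallest probability of an atom of $P$. By the Chernoff and union bounds, a sample of size at least $3\tau^{-2}p_0^{-1}\ln\frac2{p_0\delta}$ satisfies $|\nu_\pm-\nu|\le\tau\nu$ with probability at least $1-\delta$. This size is polynomial in the stated parameters, and the event does not depend on the machine.

Suppose that $\phi_\pm$ are differentiable, and set $\psi=-\frac12(\phi'_++\phi'_-)$. In case (a), the optimality condition is (2) with $\nu'=\nu$. In case (b), the two derivatives are nonpositive, so it is (2) with $\nu'(z)$ between $\nu_+(z)$ and $\nu_-(z)$. Lemma 2 applies in both cases.

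In general, replace $\phi_\pm$ with their moving averages over a window whose length tends to zero. These are differentiable and convex, are monotone if $\phi_\pm$ are, and converge locally uniformly. By strong convexity the minimizers converge to $w$, which therefore satisfies the conclusion of Lemma 2.

Now fix a central link $i$. For each value of $S$, the two points
$$x_\pm=\tfrac\rho3\big(\pm(e_i-e_{i-1})+Sa\big)$$
have the same probability and carry the labels 1 and 2 respectively. With the notation of Lemma 2, $h(x_\pm)=b+\rho(Sp\pm d_i)c$ and $|d_i|\le27|p|/n$. For a nondecreasing $\varphi$, telescoping gives
$$\mathbb E\big|\varphi(\rho(Sp+d_i))-\varphi(\rho(Sp-d_i))\big|\le\frac1{2n+1}\sum_{l=-n}^n\Big[\varphi\big(\rho|p|\tfrac{l+27}n\big)-\varphi\big(\rho|p|\tfrac{l-27}n\big)\Big]\le\frac{27}n(\sup\varphi-\inf\varphi).$$
Let $u=\frac12\|\bar g(x_+)-\bar g(x_-)\|_1$. Summing over the machines, Definition 2 yields $\mathbb E\,u\le27V/n$.

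We have $\bar g_1(x_+)+\bar g_2(x_-)\le1+u$ and $\langle c,\bar g(x_+)-\bar g(x_-)\rangle\le2u$. On average over the two points, it follows that:

- the loss $1-\bar g_y$ is at least $\frac12(1-u)$;
- the cross-entropy is at least $-\ln\frac{1+u}2\ge\ln2-u$;
- the quadratic loss is at least $\frac14\|c-\bar g(x_+)+\bar g(x_-)\|_2^2\ge\frac12-u$;
- the margin loss is at least $\frac12(1-\frac u{2\gamma'})$, since a margin $\gamma'$ at both points requires $u\ge2\gamma'$.

These losses are nonnegative everywhere, and the central links have probability at least $1-\epsilon$. This proves (1) and, with $V=2$, the corollary. ∎

## 4 Cascades

### 4.1 Two machines

For $v\in\mathbb R^Q$, let $D_y(v)=\max_kv_k-v_y$. The first machine adds a small Weston–Watkins loss [19] to the perceptron loss $D_y$. The second is a Crammer–Singer machine [7] which discounts the labels contradicted by the first:
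$$\ell_1(y,v)=D_y(v)+\frac\alpha Q\sum_{k\ne y}(2-v_y+v_k)_+,\qquad \pi(x,y)=\big(1-D_y(h^{(1)}(x))\big)_+,$$
$$\ell_2(x,y,v)=\pi(x,y)\,\max_{k\ne y}(1-v_y+v_k)_+ .$$
We take $\alpha=2\eta\sqrt{Q/\gamma}$. Both machines use $\lambda=\eta^2\gamma^2/(4Q)$ and no offset. Each is trained by solving a quadratic program.

Filtering the labels before retraining is an old idea [5, 20], and $\ell_1$ is a multi-class form of the double hinge loss [3]. The new point is that the margin violations of the labels retained by the filter can be bounded without any further assumption on the distribution.

**Theorem 2.** *Let $P\in\mathcal P(\gamma,\eta)$. When the cascade is trained on $P$, the decision of its second machine has risk at most $11\eta\sqrt{Q/\gamma}$. The second machine alone, with $\pi\equiv1$, has risk at most $3\eta/\gamma$. Both bounds hold with probability at least $1-\delta$ for training on an i.i.d. sample whose size exceeds a fixed polynomial in $Q$, $1/\gamma$, $1/\eta$ and $\ln(1/\delta)$.*

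*Proof.* For the first bound we may assume $\alpha\le1$, since it is trivial otherwise. Centre $h^*$, so that $\|h^*\|^2\le Q$, and let $u_k=h^*_{y^*}-h^*_k$. Then $u_k\in[2\gamma,2]$ for $k\ne y^*$.

Comparison with the zero function shows that both machines have norm at most $\sqrt{2/\lambda}$. All the functions used below thus lie in a ball of polynomial radius $R$. On this ball, $\ell_1$ and $\ell_2$ are bounded by a polynomial $B$, and are $B$-Lipschitz in the pair of outputs. By the Rademacher bound [2] and the vector contraction inequality [17, Corollary 4], their empirical and true means differ by $O\big(B(R\sqrt Q+\sqrt{\ln(2/\delta)})/\sqrt m\big)$ on a sample of size $m$, uniformly over the ball, with probability at least $1-\delta$. We may therefore assume that they differ by at most $\zeta=\eta/16$.

Comparing $h^{(1)}$ with zero gives
$$\mathbb E[1-\pi(X,Y)]\le\mathbb E\,D_Y(h^{(1)}(X))\le2\alpha+\zeta .$$

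Next, compare $h^{(1)}$ with $h^{(1)}+\frac12h^*$. The penalty increases by at most $\sqrt{2\lambda Q}+\lambda Q/4\le\eta-2\zeta$, so the mean of $\ell_1$ under $P$ decreases by at most $\eta$. At a wrong label, $\ell_1$ increases by at most 2. At the label $y^*$, none of its terms increases. If moreover $\pi(x,k)>0$, then $h^{(1)}_{y^*}(x)-h^{(1)}_k(x)<1$, and the $k$-th hinge decreases by exactly $u_k/2$. The label $y^*$ has conditional probability at least $1/2$. Hence $U=\mathbb E\sum_k\pi(X,k)u_k(X)$ satisfies
$$\frac\alpha{4Q}\,U\le3\eta .$$

Finally, compare $h^{(2)}$ with $h^*/(2\gamma)$. The hinge loss of this function is zero at $y^*$, and is $1+u_k/(2\gamma)\le u_k/\gamma$ at a wrong label $k$. Therefore
$$\mathbb E\,\ell_2(X,Y,h^{(2)}(X))\le\frac{\eta U}\gamma+\frac{\lambda Q}{4\gamma^2}+2\zeta .$$
The probability of error is at most $\mathbb E[1-\pi]+\mathbb E\,\ell_2$, and thus at most
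$$2\alpha+\frac{12Q\eta^2}{\alpha\gamma}+\eta\le11\eta\sqrt{Q/\gamma}.$$
With $\pi\equiv1$, the last comparison alone gives $2\eta/\gamma+\eta\le3\eta/\gamma$. ∎

### 4.2 Longer cascades

**Theorem 3.** *Let $Q\ge3$ and $\gamma\le\min\{\eta,Q\eta^2\}/2500$. For the linear kernel, there is a finitely supported $P\in\mathcal P(\gamma,\eta)$ such that every machine of every cascade trained on $P$ is constant on the support. Every combiner then has risk at least $1/2$.*

The proof uses the following construction.

**Lemma 3.** *For $Q\ge3$, there is a finitely supported random pair $(v,Y)\in\mathbb R^Q\times\mathcal Y$ such that:*

1. *$\|v\|_2\le12$, and the largest coordinate of $v$ exceeds the others by at least $\Gamma\ge\min\{\eta,Q\eta^2\}/24$;*
2. *given $v$, the label $Y$ differs from the index of this coordinate with probability at most $\eta$;*
3. *no label has probability above $1/2$;*
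4. *$\mathbb E[v\mid Y=k]$ does not depend on $k$, up to a multiple of $(1,\dots,1)$.*

*Proof.* We list the values of $v$ with unnormalized weights. For $Q=3$, let $\Gamma=\eta^2/(4-3\eta^2)$, and take the following rows for $(\sigma,k)=(1,1)$ and $(\sigma,k)=(-1,2)$.

| $v$ | True label, weight | Wrong label, weight |
|---|---|---|
| $(\sigma\Gamma,-\sigma\Gamma,0)$ | $k$, $\;3-3\eta^2$ | none |
| $(\sigma\Gamma,-\sigma\Gamma,-4)$ | $k$, $\;1$ | $3$, $\;\eta$ |
| $(-\sigma,\sigma,2)$ | $3$, $\;\eta$ | $k$, $\;\eta^2$ |

The three conditional means equal $(0,0,-1)$. The other properties can be read from the table.

For $Q\ge4$, split the categories into a set $B$ of size $q=\lfloor Q/2\rfloor$ and its complement $A$. Set
$$s=\max\{8/q,\,3\eta\},\qquad \Gamma=\eta^2/s,\qquad t=\frac{1+s}q+\frac{1+\Gamma}{|A|}.$$
Take the following rows for all $(k,l)\in A\times B$, where $\mathbf 1_A=\sum_{j\in A}\mathbf 1_j$.

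| $v$ | True label, weight | Wrong label, weight |
|---|---|---|
| $\Gamma\mathbf 1_k-\mathbf 1_l$ | $k$, $\;1$ | $l$, $\;\eta$ |
| $s\mathbf 1_l-\mathbf 1_k+t\mathbf 1_A$ | $l$, $\;\eta/s$ | $k$, $\;\eta^2/s$ |

We have $\Gamma\le s/9$ and $t\le s/4+s/2+\Gamma/2$, so $s-t\ge\Gamma$. Together with $q\ge Q/3$, $s\le4$ and $t\sqrt{|A|}\le7$, this gives property 1. Property 2 is immediate, and property 3 follows by symmetry within $A$ and within $B$.

Given $Y=k\in A$, the terms in $\mathbf 1_k$ cancel and $l$ is uniform. Given $Y=l\in B$, the terms in $\mathbf 1_l$ cancel and $k$ is uniform. Each conditional mean is thus constant on $A$ and constant on $B$. By the choice of $t$, the average of $v$ over $A$ exceeds its average over $B$ by $1/q+\Gamma/|A|$ in both rows. This gives property 4. ∎

*Proof of Theorem 3.* Project $v$ onto the hyperplane $\sum_kv_k=0$, and set $X=(v-\mathbb Ev,\,12)/36$, so that $\|X\|\le1$. The functions
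$$h_k^*(x)=\big\langle(\mathbf 1_k,\ \mathbb Ev_k/12),\,x\big\rangle/\sqrt2$$
have norm at most 1 and satisfy $h^*(X)=v/(36\sqrt2)$. Their margin is at least $\Gamma/102\ge\gamma$.

By property 4, $\mathbb E[X\mid Y]=\bar x$, where $\bar x=(0,\dots,0,\frac13)$. Suppose that the earlier machines are constant on the support. The loss of the next machine $h$ is then a function of $(y,h(x))$ alone. Set to zero all the coordinates of its weight vectors except the last. This replaces $h(X)$ with $h(\bar x)=\mathbb E[h(X)\mid Y]$. By Jensen's inequality the mean loss does not increase, while the penalty decreases strictly unless nothing has changed. Hence $h$ is constant on the support. By induction all the machines are, and property 3 bounds the risk. ∎

### 4.3 Combiners of unbounded variation

Corollary 1 does not bound the error of the category that maximizes $\bar g$ when no margin is required. The next result shows that this restriction cannot be removed. It is in the spirit of the simulations at high precision of [1], and its proof uses the averaging over equitable partitions of [11].

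**Proposition 1.** *Let $Q=2$, and let $\mathcal F$ be a finite family of finitely supported distributions, for instance all the samples of size $m$ from a finite set. There are two SVMs with monotone piecewise linear losses, and a linear ensemble method, with the following property. For every $P\in\mathcal F$, after parallel training on $P$, the category maximizing $\bar g$ is the decision of the cascade of Theorem 2 trained on $P$.*

*Proof.* Code the labels by $\pm1$ and write $h=(f,-f)$. Let $\Omega$ be the set of triples $(P,x,y)$ with $P\in\mathcal F$ and $P(x,y)>0$, weighted by $P(x,y)$. For $\xi\in L^2(\Omega)$, define
$$f_{\xi,P}=\sum_{x,y}P(x,y)\,\xi(P,x,y)\,y\,\kappa(x,\cdot),\qquad (A\xi)(P,x,y)=yf_{\xi,P}(x).$$
The operator $A$ is self-adjoint, and $\langle\xi,A\xi\rangle=\sum_P\|f_{\xi,P}\|^2$. For a differentiable convex $\phi$, the minimizers of $\mathbb E_P\,\phi(Yf(X))+\|f\|^2$ are the functions $f_{\xi,P}$, where $2\xi=-\phi'(A\xi)$. We call the entries of $A\xi$ the margins.

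Call $\phi$ *admissible* if it differs from $\frac12(1-s)_+^2$ by a smooth function with compact support in $J=(-\infty,1)$, satisfies $\phi'<0<\phi''$ on $J$, has all its margins in $J$, and satisfies $\phi''=1$ near each margin. The loss $\frac12(1-s)_+^2$ is admissible, since its solutions satisfy $\|f\|^2\le\frac12$. Choose an admissible $\phi$ with the largest number of distinct margins. Let $\mathcal V$ be the space of functions on $\Omega$ that depend only on the margin.

For $v\in\mathcal V$, let $\chi$ be smooth, with compact support in $J$ and derivative $-v$ near each margin. For small $\varepsilon>0$, the loss $\phi+\varepsilon\chi$ is admissible, and its coefficients are exactly
$$\xi+\varepsilon(A+2I)^{-1}v .\tag{7}$$
Distinct margins remain distinct. By maximality, equal margins remain equal, that is, $A(A+2I)^{-1}v\in\mathcal V$. Hence $\mathcal V$ is invariant under $(A+2I)^{-1}$, and therefore under $A$.

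The orthogonal projection onto $\mathcal V$ is thus a conditional expectation that commutes with $A$. Consider the objective of the first machine of the cascade, summed over $\mathcal F$. Projecting the coefficients increases neither the loss, by Jensen's inequality, nor the penalty. This machine therefore admits coefficients in $\mathcal V$. It follows that $\pi\in\mathcal V$, and the same argument gives coefficients $\xi^*\in\mathcal V$ for the second machine.

Take $v=(A+2I)\xi^*$ in (7). The solutions $f^{(1)}$ and $f^{(2)}$ associated with $\phi$ and $\phi+\varepsilon\chi$ satisfy $f^{(2)}-f^{(1)}=\varepsilon f_{\xi^*,P}$ for every $P\in\mathcal F$. Replacing each loss with the maximum of zero and its tangents at its margins makes it piecewise linear and preserves the optimality conditions. Finally, $\bar g=\frac12(g^{(2)}+\Pi g^{(1)})$ satisfies
$$\bar g_1-\bar g_2=\tfrac12\big(\tanh f^{(2)}-\tanh f^{(1)}\big),$$
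which has the sign of $f_{\xi^*,P}$. ∎

This construction is not a practical method. By Corollary 1, its decisions on the distribution of Theorem 1 rest largely on tiny margins, and its posterior estimates remain uninformative.

## 5 Conclusions and open problems

Varying the loss of an M-SVM does not create the diversity needed to resist Massart noise. In the worst case, separately trained machines with a common kernel, combined as in [12], tolerate the same order of noise as a single machine. Letting one machine weight the examples of another raises the tolerance from $\gamma$ to $\gamma+\sqrt{\gamma/Q}$. With three categories or more, further machines do not improve this order.

Three questions remain open. We do not know whether the factor $\ln^{3/2}V$ can be reduced. For $Q\ge3$, our lower bounds concern training on the distribution itself, and the effect of sampling is not settled. Finally, they do not cover ensembles whose machines use different kernels.
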